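# When Does Popularity Decide the Placement in a Chain of Similarity Caches?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuous model of Garetto, Leonardi and Neglia, the caches of a chain divide the content space by popularity thresholds. That structure comes from a reduced formulation in which each cache works on a region of its own. We ask whether it survives when caches may interleave their objects. We consider large caches, continuous positive demand on a cube, and approximation cost $\|x-y\|^\gamma$ with $\gamma\ge1$. We prove that thresholds are asymptotically optimal for all chains fed at the leaf if and only if the unit ball of the norm tiles space by translations.

We then study the squared Euclidean distance in the plane, where thresholds remain optimal for small retrieval costs. For two equal caches, nearly uniform demand, and retrieval cost near an explicit value, we determine the asymptotic optimum exactly. It is attained by two interlaced square grids, whose cells are octagons and squares. This placement stays optimal when a small proportional stream of requests enters at the parent.

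## 1. Introduction

A similarity cache may answer a request with a nearby stored object, paying for the mismatch. In a chain of such caches, a request may also travel upstream, paying a delay in return for a closer match.

Garetto, Leonardi and Neglia [1] studied this trade-off for a continuous catalog, working mostly with the norm-1 in the plane. They assign a part of the space to each cache, evaluate each part with the single-cache formula of [2], and optimize the partition. The leaf then takes the most popular requests, its parent the next most popular, and so on. They also try an analogous rule on Euclidean data in dimension 100.

This reduction excludes a natural alternative: the parent could place its objects *between* those of the leaf, where the leaf performs worst. We ask when that helps, and what the optimum is when it does.

Later work on similarity caching includes online policies [3], hit-rate models [4] and continuous query spaces [5]. To our knowledge, none of it addresses this question. The closest results belong to quantization theory [6], where Fejes Tóth [7] proved that hexagons are optimal for one species of points in the Euclidean plane. Bourne, Schmitzer and Wirth [8] extended this to saturating costs and non-uniform demand, a setting analogous to one cache backed by a repository. Hexagons are also optimal for certain costs that depend on cell sizes [9, 10]. For a different two-species energy, interlaced lattices have been optimized within their own family [11].

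Disc packings offer an analogy. Nearly equal discs gain nothing from mixing [12], while discs with radius ratio $\sqrt2-1$ pack best in interlaced square grids [13]. Our planar proofs use the combination of a polygon inequality with Euler's formula found in [7, 9, 10]. They also borrow from crystallization theory [14] the idea of charging errors to defects.

Our contributions are as follows:

1. we prove that thresholds are asymptotically optimal for every leaf-fed chain when the unit ball tiles space (Proposition 3.2);
2. for every other norm, every admissible demand and every pair of capacities, we find an interval of retrieval costs on which no division of the space between two caches is asymptotically optimal (Proposition 3.4);
3. for the squared Euclidean distance in the plane, we give an explicit condition under which thresholds are still optimal (Proposition 4.1);
4. for the same cost and two equal caches, we prove that interlaced square grids are optimal among all placements, for nearly uniform demand and an interval of retrieval costs (Propositions 5.1 and 5.2);
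5. for that tandem with uniform demand, we decide whether thresholds are optimal for all retrieval costs outside one explicit interval (Proposition 5.3).

## 2. Assumptions and problem formulation

Requests for objects in $\mathcal X=[0,1]^d$ arrive at cache 1 with a continuous density $\lambda>0$. The approximation cost is $\|x-y\|^\gamma$, where $\gamma\ge1$ and the norm has unit ball $B$ of volume $V$. We write $\|x-A\|$ for the distance from $x$ to a set $A$, and put
$$s=\gamma/d,\qquad \theta=1/(1+s).$$

Cache $j=1,\dots,N$ stores a set $A_j\subset\mathbb R^d$ of at most $\kappa_jn$ objects, with $\kappa_j>0$. Its retrieval cost is $h_jn^{-s}$, where $0=h_1<\dots<h_N$. This is the scale at which retrieval and approximation costs are comparable. Forwarding is optimal, and we leave the repository out of the model. The normalized cost is
$$\mathcal C_n(A)=\int_{\mathcal X}\lambda(x)\min_j\big[n^s\|x-A_j\|^\gamma+h_j\big]\,dx,$$
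and $\mathcal C_n^*$ is its infimum. For a tandem ($N=2$) we write $h=h_2$. In Section 5 only, requests also enter at the parent with density $\beta\lambda$, which adds $\beta\int\lambda\, n^s\|x-A_2\|^\gamma$ to the cost.

A sequence of placements is *asymptotically optimal* if $\mathcal C_n(A)-\mathcal C_n^*\to0$. Let $S_j^n$ be the set of requests served by cache $j$. The sequence is *segregated* if the sets $S_j^n$ converge in measure to some partition of $\mathcal X$.

Local patterns will be described by *periodic placements*. These are locally finite sets $A_j\subset\mathbb R^d$, not all empty, with a common lattice of periods. Their densities are $\rho_j(A)$, and $\langle\cdot\rangle$ denotes the average over a period. Their cost is
$$c(A)=\big\langle\min_j[\|x-A_j\|^\gamma+h_j]\big\rangle,$$
plus $\beta\langle\|x-A_2\|^\gamma\rangle$ if $\beta>0$. The following standard localization lemma is proved in the Appendix.

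**Lemma 2.1.**

(a) *Split $\mathcal X$ into finitely many Borel sets. On each, let $A^x$ be a fixed periodic placement of finite cost, dilated by a positive factor that is a continuous function on $\mathcal X$. If $\int\rho_j(A^x)\,dx\le\kappa_j$ for all $j$, then $\limsup\mathcal C_n^*\le\int\lambda(x)\,c(A^x)\,dx$.*

(b) *Let $\mu_j\ge0$ and let $\varphi$ be continuous. Suppose that $\lambda(x)c(A)+\sum_j\mu_j\rho_j(A)\ge\varphi(x)$ for all $x$ and all periodic placements with every $A_j$ non-empty. Then $\liminf\mathcal C_n^*\ge\int\varphi-\sum_j\mu_j\kappa_j$.*

## 3. Chains under a general norm

### 3.1. Preliminary: the threshold solution

Zador's theorem [6] gives a constant $\zeta>0$ such that, for every bounded compactly supported $u\ge0$,
$$\lim_{k\to\infty}k^s\inf_{|A|\le k}\int u(x)\|x-A\|^\gamma dx=\zeta\Big(\int u^\theta\Big)^{1+s}.$$
Moreover, $\zeta_B\le\zeta\le\Gamma(2+s)\zeta_B$, where $\zeta_B=V^{-s}/(1+s)$ is the mean cost in a ball of unit volume [6].

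Repeating near-optimal sets for the cube gives periodic sets of density one with $\langle\|x-A\|^\gamma\rangle$ arbitrarily close to $\zeta$. Conversely, a periodic set of density $\rho$ satisfies
$$\big\langle\min(\|x-A\|^\gamma,M)\big\rangle\ge\zeta\,(\rho+C_0M^{-1/s})^{-s}\qquad(M>0).\tag{1}$$
To see this, add a cubic grid of covering radius $M^{1/\gamma}$ and apply Zador's theorem on large cubes. The grid has density $C_0M^{-1/s}$, with $C_0$ depending only on the norm.

For measurable weights $w_j\ge0$ with $\sum_jw_j=1$, put
$$m_j=\int w_j\lambda^\theta,\qquad T(w)=\sum_j\Big[\zeta\kappa_j^{-s}m_j^{1+s}+h_j\int w_j\lambda\Big].$$
This is the objective of [1, Section 4.2], with the constant appropriate to the norm. It is convex and weak-* continuous. We call its minimum $T$ the *threshold cost*.

Let $\sigma_j(x)=\kappa_j\lambda(x)^\theta/m_j$, with $\sigma_j=\infty$ if $m_j=0$. Then $w$ is optimal exactly when, almost everywhere,
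$$w_j(x)>0\ \Longrightarrow\ j\text{ minimizes }(1+s)\zeta\,\sigma_j(x)^{-s}+h_j.\tag{2}$$
These expressions are affine in $\lambda^{-s\theta}$, with increasing intercepts $h_j$. Hence more popular requests go to lower caches, and ties occur at finitely many values of $\lambda$. Splitting those level sets gives an optimal partition $\mathcal X_1,\dots,\mathcal X_N$, the *threshold partition*.

**Proposition 3.1.** *We have $(\zeta_B/\zeta)T\le\liminf\mathcal C_n^*\le\limsup\mathcal C_n^*\le T$. Every segregated sequence satisfies $\liminf\mathcal C_n(A)\ge T$.*

*Proof.* For the upper bound, use only cache $j$ on $\mathcal X_j$, with a near-optimal periodic set of density $\sigma_j(x)$, and apply Lemma 2.1(a).

For the lower bound, take any Borel set $S\subset\mathcal X$ and put $m=\int_S\lambda^\theta$. For $\tau\ge0$,
$$\int_S\lambda\, n^s\|x-A_j\|^\gamma\ge\tau m-\sum_{a\in A_j}\int_{\mathcal X}\big(\tau\lambda^\theta-\lambda n^s\|x-a\|^\gamma\big)_+dx.$$
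For bounded $\tau$, each integrand on the right is supported on a set of diameter $O(n^{-1/d})$. By uniform continuity of $\lambda$, its integral is at most $(1+o(1))\,n^{-1}V\frac{s}{1+s}\tau^{1+1/s}$. Choosing $\tau=(m/(\kappa_jV))^s$ gives, uniformly in $S$ and $A_j$,
$$\int_S\lambda\, n^s\|x-A_j\|^\gamma\ge\zeta_B\kappa_j^{-s}m^{1+s}-o(1).\tag{3}$$
Take $S=S_j^n$ and sum over $j$.

Finally, suppose that $S_j^n\to Y_j$ in measure. Add to $A_j$ the grid used for (1), scaled by $n^{-1/d}$. The normalized approximation cost is now at most $M$ everywhere, so replacing $S_j^n$ by $Y_j$ changes its integral by $o(1)$. Apply Zador's theorem to $\lambda\mathbf 1_{Y_j}$, sum over $j$, and let $M\to\infty$. ∎

Thus, whenever $\limsup\mathcal C_n^*<T$, no asymptotically optimal sequence is segregated, whatever partition it uses.

### 3.2. Norms whose ball tiles

By the Venkov–McMullen theorem [15], a convex body that tiles by translations is a polytope with centrally symmetric facets, and it also tiles by a lattice.

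**Proposition 3.2.** *If $B$ tiles by translations, then $\mathcal C_n^*\to T$. If, in addition, the level sets of $\lambda$ have measure zero, then along every asymptotically optimal sequence the sets $S_j^n$ converge in measure to the threshold partition.*

*Proof.* A lattice tiling gives $\zeta=\zeta_B$, so Proposition 3.1 proves the first claim.

By (3), the indicators of the sets $S_j^n$ form a minimizing sequence for $T(w)$. When level sets are null, (2) shows that every minimizer consists of indicators. The average of two minimizers is a minimizer, so the minimizer is unique. The indicators of $S_j^n$ therefore converge weak-* to indicators, hence in measure. ∎

### 3.3. All other norms

Put $r_*=((1+s)\zeta)^{1/\gamma}$. By (2), a leaf of unit slot density starts to give up territory when $h$ falls below $r_*^\gamma$. We show that a parent becomes useful strictly earlier.

**Lemma 3.3.** *If $B$ does not tile by translations, there is $\eta>0$ such that every periodic set of density one leaves a fraction at least $\eta$ of the space at distance greater than $r_*+\eta$.*

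*Proof.* Suppose not. Then there are periodic sets $A^i$ of density one for which the fraction $\Phi_i(r)$ of space within distance $r$ tends to 1 for every $r>r_*$. Pass to a subsequence along which $\Phi_i\to\Phi$ pointwise. By (1), letting $i\to\infty$ and then $M\to\infty$,
$$\int_0^{r_*}(1-\Phi(r))\,d(r^\gamma)\ge\zeta.$$

Voronoi cells, with ties broken lexicographically, are star-shaped about their centers. Hence $\Phi_i(r)/r^d$ is non-increasing, and $\Phi(r)\ge(r/r_*)^d$ for $r<r_*$. On the other hand,
$$\int_0^{r_*}\big(1-(r/r_*)^d\big)\,d(r^\gamma)=\frac{r_*^\gamma}{1+s}=\zeta.$$
It follows that $\Phi(r)=(r/r_*)^d$ for $r<r_*$. Since $\Phi_i(r)\le Vr^d$, we get $Vr_*^d\ge1$.

Now fix $0<\varepsilon<r_*$. Passing to a sparser lattice of periods, choose a maximal periodic subset of $A^i$ with mutual distances greater than $2\varepsilon$. Its density is at most $\Phi_i(\varepsilon)/(V\varepsilon^d)$, which tends to $1/(Vr_*^d)$. The distance to this subset exceeds the distance to $A^i$ by at most $2\varepsilon$. Apply (1) to the subset, and let $i\to\infty$, $M\to\infty$ and $\varepsilon\to0$, in that order. We obtain $\zeta\ge\zeta(Vr_*^d)^s$. Therefore $Vr_*^d=1$.

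Let $u_i(x)$ count the balls $a+r_*B$, $a\in A^i$, that contain $x$. Its mean is one, so
$$\langle|u_i-1|\rangle=2(1-\Phi_i(r_*))\to0.$$
By averaging over translations, we may translate $A^i$ so that $\int_{R_iB}|u_i-1|\to0$ for some $R_i\to\infty$. The number of centers in each bounded set then stays bounded, so a subsequence of the $A^i$ converges locally, counting multiplicities. The limiting balls cover almost every point exactly once. They form a tiling, a contradiction. ∎

**Proposition 3.4.** *Suppose that $B$ does not tile by translations. Consider a tandem with any $\lambda$ and $\kappa_1$, and set*
$$h^\dagger=r_*^\gamma\left(\frac{\int\lambda^\theta}{\kappa_1\min\lambda^\theta}\right)^{s}.$$
*Then $\limsup\mathcal C_n^*<T$ in each of the following cases:*

(a) *$\kappa_2$ is arbitrary, and $h$ lies in a sufficiently small open interval around $h^\dagger$;*

(b) *$h\in(0,h^\dagger]$ is arbitrary, and $\kappa_2$ is sufficiently large.*

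*Proof.* Let $0<h\le h^\dagger$. Let $T_\infty\le T$ be the threshold cost for $\kappa_2=\infty$, with optimal partition $(\mathcal X_1,\mathcal X_2)$ and leaf density $\sigma=\sigma_1$. By (2), almost everywhere, $h\sigma^s\ge r_*^\gamma$ on $\mathcal X_1$ and $h\sigma^s\le r_*^\gamma$ on $\mathcal X_2$.

If $h=h^\dagger$, take $\mathcal X_1=\mathcal X$ and let $x_0$ minimize $\lambda$. If $h<h^\dagger$, both parts have positive measure. By connectedness, some point $x_0$ then has every neighborhood meeting both parts in positive measure. In either case $h\sigma(x_0)^s=r_*^\gamma$. Hence
$$Y=\{x\in\mathcal X_1:\ h\sigma(x)^s\le(r_*+\eta/2)^\gamma\}$$
has positive measure. Define $\delta>0$ by $2\delta^\gamma=(r_*+\eta)^\gamma-(r_*+\eta/2)^\gamma$.

Take a periodic set $A$ of density one with mean cost at most $\zeta+\varepsilon$. Take a lattice $\Lambda$, commensurable with the periods of $A$, close to the cubic lattice of density $\kappa_2/(2\max\sigma)$. The fraction of space within distance $\delta$ of $\Lambda$ is at least some $\chi>0$ independent of $\varepsilon$. For large $\kappa_2$ we may take $\chi=1$.

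By Lemma 3.3 and averaging, we can translate $\Lambda$ so that a fraction at least $\eta\chi$ of space is both within $\delta$ of $\Lambda$ and farther than $r_*+\eta$ from $A$.

On $\mathcal X_1$, store $A$ at the leaf and $\Lambda$ at the parent, both dilated by $\sigma(x)^{-1/d}$. On $\mathcal X_2$, store a cubic lattice of density $\kappa_2$ at the parent. The capacities are respected. For $x\in Y$, forwarding the requests in the fraction just found saves at least
$$\sigma^{-s}\big[(r_*+\eta)^\gamma-\delta^\gamma\big]-h\ge\sigma^{-s}\delta^\gamma$$
on each of them. Lemma 2.1(a), with $\varepsilon\to0$, gives
$$\limsup\mathcal C_n^*\le T_\infty-\eta\chi\delta^\gamma\int_Y\lambda\sigma^{-s}+O(\kappa_2^{-s})\,|\mathcal X_2|.$$
This proves (b). At $h=h^\dagger$ the last term vanishes for every $\kappa_2$. Both $T$ and $\mathcal C_n^*$ are Lipschitz in $h$ with constant $\int\lambda$, so (a) follows. ∎

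**Remark 1.** For $d\ge2$, the $\ell_p$ ball tiles only when $p=\infty$ or $(p,d)=(1,2)$. Indeed, it is not a polytope for $1<p<\infty$, and for $p=1$, $d\ge3$ its facets are simplices. The planar norm-1 conclusion of [1] is therefore correct for the unreduced problem. However, the norm-1 tessellation that [1] invokes in all dimensions does not exist for $d\ge3$. There, as for the Euclidean norm with $d\ge2$, thresholds can be strictly suboptimal.

**Remark 2.** By Proposition 3.1, thresholds lose at most a factor $\Gamma(2+\gamma/d)$. For $d=100$ and $\gamma=1$ the loss is below $0.5\%$.

No bound is uniform in $\gamma$. In the Euclidean plane, take $\lambda=1$, $h=h^\dagger$, and $\kappa_1$ such that the optimal hexagons [7] have unit circumradius in normalized units. The fraction of requests farther than $1-\varepsilon$ from the leaf objects is $\Theta(\varepsilon^2)$. Hence $T=\Theta(\gamma^{-2})$ and $h=\Theta(\gamma^{-1})$. A sufficiently large parent brings the cost down to
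$$O\Big(\gamma^{-2}\int_0^h\log^2u\,du\Big)=O(\gamma^{-3}\log^2\gamma).$$

## 4. The Euclidean plane

From now on $d=\gamma=2$ and the norm is the Euclidean norm $|\cdot|$. Then $\zeta=5/(18\sqrt3)$ [7].

### 4.1. Preliminary: the cost of a polygon

In a periodic placement, the regions served by the individual objects form a power diagram, an edge-to-edge tiling by convex polygons. We call an object *idle* if its region has empty interior. If $\ell(P)$ is the number of sides of a cell $P$, Euler's formula gives, per period,
$$\sum_P(6-\ell(P))=2\sum_{\text{vertices }v}(\deg v-3)\ge0.\tag{4}$$

Join the centroid $o$ of an $\ell$-gon $P$ to its vertices. Let $r_i$ be the lengths of these segments, $u_i$ the areas of the resulting triangles, and $\alpha_i$ their angles at $o$. The second moment of the $i$th triangle about $o$ is $u_i(r_i^2+r_{i+1}^2+r_ir_{i+1}\cos\alpha_i)/6$. Therefore
$$\int_P|x-a|^2dx=|P|\,|a-o|^2+\sum_i\Big[\frac{u_i^2}{g(\alpha_i)}+\frac{u_i}6(r_i-r_{i+1})^2\Big],\qquad g(\alpha)=\frac{3\sin\alpha}{2+\cos\alpha}.\tag{5}$$
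On $(0,\pi)$ we have $g''=-6\sin\alpha\,(1-\cos\alpha)/(2+\cos\alpha)^3<0$. Cauchy–Schwarz and Jensen's inequality now give Fejes Tóth's bound
$$\int_P|x-a|^2dx\ge\frac{|P|^2}{G_\ell},\qquad G_\ell=\ell\,g(2\pi/\ell).\tag{6}$$
The sequence $G_\ell$ is increasing, concave and bounded by $2\pi$, and $G_6=1/\zeta$. To six decimals:

| $\ell$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $G_\ell$ | 5.196152 | 6 | 6.178321 | 6.235383 | 6.258252 | 6.268893 | 6.274399 |

### 4.2. Chains with small retrieval costs

**Proposition 4.1.** *If a threshold partition satisfies $\min_j m_j/\kappa_j\ge0.64\max_jm_j/\kappa_j$, then $\mathcal C_n^*\to T$. For fixed demand and capacities, this holds whenever $h_N$ is sufficiently small.*

*Proof.* Put $\mu_j=\zeta m_j^2/\kappa_j^2$ and $\varphi=\min_j\big(\lambda h_j+2\sqrt{\zeta\mu_j\lambda}\big)$. By (2), the minimum is attained by $j$ on $\mathcal X_j$. Hence $\int\varphi-\sum_j\mu_j\kappa_j=T$.

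Fix $x$, and consider a cell $P$ with $\ell$ sides, belonging to an object $a$ of cache $j$. By (6) and minimization over $|P|$,
$$\int_P\big[\lambda(x)(|y-a|^2+h_j)-\varphi(x)\big]dy+\mu_j\ge\mu_j(1-G_\ell/G_6).$$
Since $(G_7-G_6)/(G_6-G_5)<0.401<0.64^2$, there is $t>0$ with
$$\mu_j(G_7-G_6)\le tG_6\le\mu_j(G_6-G_5)\quad\text{for all }j.$$
By concavity, $\mu_j(1-G_\ell/G_6)\ge t(6-\ell)$ for every $\ell\ge3$. Summing over a period and using (4) verifies the hypothesis of Lemma 2.1(b).

When all $h_j$ vanish, the optimal ratios $m_j/\kappa_j$ are equal, by strict convexity. They therefore approach a common positive value as $h_N\to0$. ∎

## 5. A tandem of equal caches

Let $\kappa_1=\kappa_2=1$, and allow arrivals at the parent with relative rate $\beta\ge0$. Define the *interlaced placement* $Z_\rho$ by
$$A_1=\rho^{-1/2}\mathbb Z^2,\qquad A_2=\rho^{-1/2}\big(\mathbb Z^2+(\tfrac12,\tfrac12)\big).$$
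A layout of this kind is proposed in [1, Section 4.4] for the norm-1, without a proof of optimality.

For $\rho=1$ and $0<h<1/2$, a parent object serves the leaf requests whose displacement $y$ from it satisfies $|y_1|+|y_2|\le\frac12-h$. It saves $\frac12-h-|y_1|-|y_2|$ on each. Integrating and rescaling gives, for $0<h\rho<1/2$,
$$c(Z_\rho)=E(\rho):=\frac{1+2\beta}{12\rho}+\frac h2-h^2\rho+\frac23h^3\rho^2.$$
In this range $E'<0$ and $E''>0$. At $\rho=1$ and
$$h=h_0:=\frac{\sqrt2-1}2,$$
the cells are regular octagons and squares of side $e=\sqrt2-1$.

### 5.1. Optimality of the interlaced placement

**Proposition 5.1.** *There are $\varepsilon_0>0$ and $\omega\in(0,1)$ with the following property. If $|h\rho-h_0|\le\varepsilon_0$ and $0\le\beta\le\varepsilon_0$, then every periodic placement with $A_1,A_2\neq\emptyset$ satisfies*
$$c(A)\ge E(\rho)+E'(\rho)\big(\omega\rho_1(A)+(1-\omega)\rho_2(A)-\rho\big).$$
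*Equality holds only for congruent copies of $Z_\rho$.*

In particular, take uniform demand on the unit square torus, $n$ a perfect square, and $(h,\beta)$ near $(h_0,0)$. Then the interlaced grids are the exact finite optimum, unique up to congruence.

*Proof.* By scaling, assume $\rho=1$. A period has area $\Omega$ and contains $k_j$ objects of cache $j$. All sums and integrals are per period, and all implied constants are absolute. Write
$$f_h(x)=\min(|x-A_1|^2,\ |x-A_2|^2+h).$$
Unless stated otherwise, cells are those of $f_{h_0}$.

*Step 1: an identity at $h=h_0$.* Put $\ell_1=8$, $\ell_2=4$, $v_1=2e$ and $v_2=e^2$. These are the numbers of sides and the areas of the two regular tiles. Let $p_j=2v_j/G_{\ell_j}$, so that
$$p_1=\frac{3-\sqrt2}6,\qquad p_2=\frac{3-2\sqrt2}3,\qquad p_1-p_2=h_0.$$
Set $t=1/6000$, and define
$$\mu_j=\frac{p_j^2}4G_{\ell_j}+t(6-\ell_j)>0,\qquad \psi_j(\ell)=\frac{p_j^2}4(G_{\ell_j}-G_\ell)+t(\ell-\ell_j).$$
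The table gives
$$\tfrac14p_1^2(G_9-G_8)<0.97\cdot10^{-4}<t<1.85\cdot10^{-4}<\tfrac14p_1^2(G_8-G_7),$$
$$\tfrac14p_2^2(G_5-G_4)<1.46\cdot10^{-4}<t<6.5\cdot10^{-4}<\tfrac14p_2^2(G_4-G_3).$$
Thus the convex sequence $\psi_j$ vanishes at $\ell_j$ and is bounded away from zero at all other integers $\ell\ge3$. The essential point is that one value of $t$ works for both caches.

For the cell $P$ of an object $a\in A_j$, define its defect
$$D(P)=\int_P(|x-a|^2-p_j)\,dx+\mu_j+t(\ell-6).$$
Completing squares in (5) writes it as a sum of non-negative terms:
$$\begin{aligned}D(P)={}&|P|\,|a-o|^2+\sum_i\frac{u_i}6(r_i-r_{i+1})^2+\sum_i\frac{(u_i-p_jg(\alpha_i)/2)^2}{g(\alpha_i)}\\&+\frac{p_j^2}4\Big(G_\ell-\sum_ig(\alpha_i)\Big)+\psi_j(\ell).\end{aligned}\tag{7}$$
Using $p_1-p_2=h_0$ and (4), we obtain
$$\Delta:=\int(f_{h_0}-p_1)+\mu_1k_1+\mu_2k_2=\sum_PD(P)+2t\sum_v(\deg v-3)+\sum_{\text{idle objects}}\mu_j\ \ge0.\tag{8}$$
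For $Z_1$ we have $\Delta=0$. Its cost at $h=h_0$, $\beta=0$ is therefore $p_1-\mu_1-\mu_2$.

*Step 2: rigidity.* Fix a small absolute constant $\delta_0>0$. Call a cell *good* if $D(P)\le\delta_0$, and *bad* otherwise.

For a good cell, the last term of (7) forces $\ell=\ell_j$. The fourth term and $g''<0$ give $\alpha_i=2\pi/\ell_j+O(\sqrt D)$. The third gives $u_i=v_j/\ell_j+O(\sqrt D)$. The second, together with $r_ir_{i+1}\sin\alpha_i=2u_i$, determines the $r_i$ to the same accuracy, and the first locates $a$. So the vertices of $P$ and the object $a$ lie within $O(\sqrt D)$ of the vertices and center of a regular $\ell_j$-gon of side $e$.

For a bad cell, the bound $D(P)\ge|P|^2/(2\pi)-p_j|P|+t(\ell-6)$ gives $1+\ell+|P|=O(D(P))$.

Call the following points *flaws*: idle objects, objects with bad cells, vertices of bad cells, and vertices of degree greater than three. By (8), there are $O(\Delta)$ flaws. Call an object *regular* if no flaw lies within distance 20 of it.

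Good cells have bounded diameter and area bounded below, so only boundedly many lie near any one flaw. Hence there are $O(\Delta)$ non-regular objects. Their cells have total area and total number of sides $O(\Delta)$.

Let $a$ be regular. Every cell meeting the disc of radius 15 about $a$ is good. Otherwise a good and a bad cell meeting that disc would share a vertex, which would be a flaw within distance 20.

At each vertex in the disc, three angles, each close to $3\pi/4$ or $\pi/2$, sum to $2\pi$. Two octagons and one quadrilateral must therefore meet there. So quadrilaterals border only octagons, and the neighbors of an octagon alternate in type.

Let $\delta_a^2$ be the sum of $D(P)$ over the cells meeting the disc. Align the cell of $a$ with a tile of $Z_1$, and proceed across shared edges a bounded number of times. We find that the objects within distance 8 of $a$ form an $O(\delta_a)$ perturbation of a congruent patch of $Z_1$. Moreover,
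$$\delta_a^2=O(\delta_0),\qquad\sum_{a\text{ regular}}\delta_a^2=O(\Delta).$$
Each regular object has exactly four edges bordering cells of the other cache. Counting these edges from both sides gives
$$k_1-k_2=O(\Delta).\tag{9}$$

*Step 3: changing the retrieval cost.* For a regular parent object $b$, let $Q_b$ be the quadrilateral whose vertices are its four leaf neighbors $a_1,\dots,a_4$.

Discard the cells of objects within distance 25 of a flaw; their total area is $O(\Delta)$. Near any remaining point, the $Q_b$ form a small perturbation of the unit square tiling. Thus they cover the plane exactly once, apart from a set of area $O(\Delta)$ per period, on which their multiplicity is bounded. In particular,
$$\sum_b|Q_b|=\Omega+O(\Delta).$$

For $h'$ near $h_0$, the part of $Q_b$ forwarded at retrieval cost $h'$ is the quadrilateral
$$\{x:\ |x-b|^2+h'\le|x-a_i|^2,\ i=1,\dots,4\}.$$
Its area is a smooth function of $h'$, the four distances $|a_i-b|$, and the four angles between consecutive vectors $a_i-b$. This function is invariant under cyclic relabeling, and the angles sum to $2\pi$. At the symmetric configuration, its differential for fixed $h'$ is therefore a multiple of $\sum_id|a_i-b|$. The same is true of $|Q_b|$, with a non-zero multiple. By Taylor's formula, the forwarded area in $Q_b$ is
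$$2(\tfrac12-h')^2+\xi(h')(|Q_b|-1)+O(\delta_b^2),$$
where $\xi$ is a bounded continuous function independent of the placement.

Summing over $b$, the total forwarded area is
$$2(\tfrac12-h')^2k_2+\xi(h')(\Omega-k_2)+O(\Delta).$$
This area is the derivative of $\int f_{h'}$ with respect to $h'$. Integrating gives
$$\int f_h=\int f_{h_0}+\Omega\int_{h_0}^h2(\tfrac12-h')^2dh'+\xi_h(\Omega-k_2)+O(|h-h_0|\Delta),\tag{10}$$
where $\xi_h=O(|h-h_0|)$ is independent of the placement.

*Step 4: arrivals at the parent.* Let $W_b$ be the Voronoi cell of $b$ in $A_2$ alone. If $b$ is regular, its four nearest parent neighbors define a quadrilateral, and $W_b$ is obtained from it by removing corners of area $O(\delta_b^2)$. Applying (6) to that quadrilateral gives
$$\int_{W_b}|x-b|^2\ge\frac{|W_b|^2}6-O(\delta_b^2)\ge\frac16+\frac{|W_b|-1}3-O(\delta_b^2).$$
For any other $b$, the final bound holds with error at most 1, because the integral is at least $|W_b|^2/(2\pi)$. Since $\sum_b|W_b|=\Omega$,
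$$\int|x-A_2|^2\ge\frac\Omega6+\frac{\Omega-k_2}6-O(\Delta).\tag{11}$$

*Step 5: conclusion.* Put $\varepsilon=|h-h_0|+\beta$ and $\mu_2'=\mu_2+\xi_h+\beta/6$. Note that $\partial_hE(1)=2(\frac12-h)^2$ and $\partial_\beta E(1)=\frac16$. Combining (8), (10) and (11) gives
$$\Omega\,c(A)\ge\Omega E(1)+\mu_1(\Omega-k_1)+\mu_2'(\Omega-k_2)+(1-O(\varepsilon))\Delta.$$

Let $\omega=\mu_1/(\mu_1+\mu_2)$ and $\nu=\mu_1+\mu_2'$. Replacing $(\mu_1,\mu_2')$ by $(\nu\omega,\nu(1-\omega))$ changes the right side by $(\mu_1-\nu\omega)(k_1-k_2)$. By (9), this is $O(\varepsilon\Delta)$. For small $\varepsilon$, therefore,
$$c(A)\ge E(1)-\nu\big(\omega\rho_1+(1-\omega)\rho_2-1\big)+\frac{\Delta}{2\Omega}.$$
Applying this to $Z_\rho$ for $\rho$ on either side of 1 shows that $\nu=-E'(1)$. Equality in the proposition forces $\Delta=0$. In that case Step 2 identifies $A$ with a congruent copy of $Z_1$. ∎

### 5.2. Non-uniform demand

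**Proposition 5.2.** *There is $\varepsilon_1>0$ such that, if $|h-h_0|$, $\beta$ and $\|\lambda-1\|_\infty$ are at most $\varepsilon_1$, then*
$$\lim\mathcal C_n^*=\int_{\mathcal X}\lambda(x)E(\rho(x))\,dx.$$
*Here $\rho$ is the function close to 1 for which $\lambda E'(\rho)$ is constant and $\int\rho=1$. For $\beta=0$, this limit is strictly smaller than $T$.*

*Proof.* Since $E'<0<E''$, the equation $\lambda(x)E'(\rho(x))=-\nu$ defines a continuous function $\rho$ close to 1 for every $\nu$ between $|E'(1)|\min\lambda$ and $|E'(1)|\max\lambda$. This function decreases with $\nu$, and exactly one such $\nu$ gives $\int\rho=1$.

For the upper bound, apply Lemma 2.1(a) with $A^x=Z_{\rho(x)}$. For the lower bound, Proposition 5.1 verifies the hypothesis of Lemma 2.1(b) with prices $\nu\omega$ and $\nu(1-\omega)$, and with $\varphi=\lambda E(\rho)+\nu\rho$.

At $\lambda=1$, $h=h_0$ and $\beta=0$, the limit is $(7\sqrt2-9)/6=0.14991\ldots$, whereas (12) below gives $T=0.15030\ldots$. The strict inequality persists by continuity. ∎

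In this regime the optimal placement gives the two caches the same slot density everywhere, even where popularities differ.

### 5.3. Uniform demand

Let $\lambda=1$ and $\beta=0$. For $h\le2\zeta$, the threshold partition gives the parent an area $v_2=\frac12-\frac h{4\zeta}$ and the leaf an area $v_1=1-v_2$. Hence
$$T=\frac\zeta2+\frac h2-\frac{h^2}{8\zeta},\qquad q:=\frac{v_2}{v_1}=\frac{2\zeta-h}{2\zeta+h}.\tag{12}$$
For $h\ge2\zeta$ we have $T=\zeta$. Put $\bar h=2/(3\sqrt3)=2.4\,\zeta\approx0.3849$.

**Proposition 5.3.** *In this tandem, $\mathcal C_n^*\to T$ for $0<h\le0.07$ and for $h\ge\bar h$. For $0.175\le h<\bar h$, we have $\limsup\mathcal C_n^*<T$.*

*Proof.* If $h\le0.07$, then $q\ge0.64$ and Proposition 4.1 applies.

For $h\ge\bar h$ we use Fejes Tóth's moment theorem [7]. For $n$ points and a non-decreasing function $F$, it states that $\int_{\mathcal X}F(|x-A|)\ge n\int_HF(|x|)$, where $H$ is the centered regular hexagon of area $1/n$. Take $F(r)=\min(nr^2,h)$. The squared circumradius of $H$ is $\bar h/n$, so $\mathcal C_n^*\ge\zeta$.

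We cover the remaining range with three constructions.

*Case $0.175\le h\le0.26$.* The difference
$$E(1)-T=\frac1{12}-\frac\zeta2-\Big(1-\frac1{8\zeta}\Big)h^2+\frac23h^3$$
is convex on this interval, and is below $-3\cdot10^{-5}$ at both endpoints.

*Case $2\zeta\le h<\bar h$.* Give the leaf a honeycomb of density one, and put parent objects at half of its vertices. Requests near those vertices become strictly cheaper, so the cost is below $\zeta=T$.

*Case $0.26\le h<2\zeta$.* Here $0<q\le0.105$. Consider leaf hexagons of area $v=9v_1/8$, with a parent object at every vertex, hence two per hexagon. The circumradius $R$ satisfies $R^2=2.4\,\zeta v$, and
$$R^2-h=\zeta v_1(0.7+2q)<R^2/2.$$
Each parent object serves an equilateral triangle of inradius $(R^2-h)/(2R)$, and these triangles are disjoint. The saving on each is the volume of a pyramid of height $R^2-h$, namely $9(R^2-h)^3/(8v)$.

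Use this pattern on a small part of $\mathcal X$, and the threshold solution with the remaining slots elsewhere. The derivatives of the threshold cost with respect to the area and the two capacities are $2\zeta v_1$, $-\zeta v_1^2$ and $-\zeta v_2^2$. The first-order change in cost per hexagon is therefore
$$\zeta v^2-\frac{9(R^2-h)^3}{4v}-2\zeta v_1v+\zeta v_1^2+2\zeta v_2^2=\zeta v_1^2\Big[\frac1{64}+2q^2-\frac{25}{486}(0.7+2q)^3\Big].$$
The bracket is convex on $[0,0.105]$, and is below $-10^{-3}$ at both endpoints.

In all three cases, Lemma 2.1(a) completes the proof. ∎

## 6. Conclusions

In the large-cache limit, popularity thresholds solve every leaf-fed chain exactly when the unit ball of the norm tiles space. For any other norm, there are retrieval costs at which the parent should fill the holes left by the leaf. For the squared Euclidean distance in the plane, both behaviors occur as the retrieval cost varies, and we have solved an interleaved regime exactly.

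Two questions remain. Our proof does not give an explicit width for the interval around $h_0$. We also have not located the onset of interleaving in the uniform tandem, which lies between $h=0.07$ and $h=0.175$.

## Appendix A. Proof of Lemma 2.1

(a) Costs and densities of the placements $A^x$ are bounded, and they vary continuously under dilation. We may therefore approximate the field $A^x$ by one that is constant on the cubes of a fine grid. A slight further dilation makes the capacity constraints strict. Both changes have arbitrarily small effect on $\int\lambda\,c(A^x)$.

In each cube, store the points of $n^{-1/d}A^x$ that fall in it. For large $n$ this placement is feasible. Truncation can increase the cost only in boundary layers of width $O(n^{-1/d})$, where the normalized cost stays bounded. Elsewhere the periodic costs converge to their averages.

(b) Take any feasible placement and enlarge space by the factor $n^{1/d}$. Add a cubic grid of spacing $R$ to every cache. This does not increase the cost, and it adds $R^{-d}+o(1)$ to each average density. Since $h_1=0$, every request is now served within distance $O(R)$ and at cost $O(R^\gamma)$.

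Divide $\mathcal X$ into a fixed number of equal cubes. For each cube, repeat periodically the objects that it contains. The cost within that cube changes only in a boundary layer of width $O(R)$, where it remains $O(R^\gamma)$. The relative volume of this layer tends to zero.

Apply the hypothesis to each periodic placement, at a point where $\lambda$ is smallest on the closed cube, and sum over the cubes. Let $n\to\infty$, then refine the cubes, and finally let $R\to\infty$. ∎
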